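\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\D{\mathsf{D}}
\def\bg{\mathbf{g}}
\def\bp{\mathbf{p}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{Efficiency of the Block ECF Method for Finite Dimensional L\'evy Systems with Arbitrary Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system driven by a L\'evy process can be identified without inverting it, by fitting the empirical characteristic function (ECF) of $r$ consecutive outputs. We determine how the best asymptotic accuracy of this method depends on $r$. The system is a stable discrete time ARMA system with arbitrary zeros. The noise is non-Gaussian, with all moments and a smooth positive density subject to growth conditions; CGMY noise with $0<Y<2$, $Y\ne1$, qualifies. If no zero lies on the unit circle, the excess covariance over maximum likelihood is $\gamma^{2r}$ up to polynomial factors, where $\gamma$ is the largest modulus of a zero after reflection into the unit disc. We find the exact order unless a stable and an unstable zero both attain $\gamma$. If there are zeros on the circle, of largest multiplicity $m$, the information per observation grows like $r^{2m-1}$, and we compute the constant. Here the noise must be centered if $1$ is a zero. For simple zeros at distance of order $1/r$ from the circle we obtain a closed form law that connects the two regimes. It depends on the noise only through the product of its variance and its Fisher information.
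\end{abstract}

\section{Introduction}

In a geometric L\'evy model the logarithm of a price has stationary independent increments. Families such as the CGMY processes \cite{CGMY} fit the distribution of returns well, but leave no room for dependence between them. Gerencs\'er and M\'anfay \cite{GM1} added memory by passing the increments of a L\'evy process $Z$ through a stable finite dimensional linear system,
\[
\Delta y_n=A\,\Delta Z_n .
\]
The law of the noise is specified by its characteristic function. This suggests the empirical characteristic function (ECF) method, whose efficiency for i.i.d.\ samples can be made arbitrarily close to that of maximum likelihood (ML), see \cite{FM}.

The estimators analyzed in \cite{GM1}, and their efficient version in \cite{GM2}, work with the reconstructed noise $A^{-1}\Delta y_n$. They therefore require a stable inverse, which is a real restriction. One reason given in \cite{GM1} for introducing memory is that the variance of a commodity price should not grow without bound. But if $\sigma^2$ is the noise variance, then
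\[
\operatorname{Var}(\Delta y_1+\dots+\Delta y_n)=n\sigma^2A(1)^2+O(1).
\]
Thus a log-price of bounded variance requires a zero on the unit circle.

The Discussion of \cite{GM1} proposes a method that needs no inverse: fit the joint characteristic function of blocks of $r$ consecutive observations. A simulated version for systems with unstable zeros is given in \cite{GM3}. For general time series the idea is older. Feuerverger \cite{F} showed under regularity conditions that long blocks give arbitrarily high efficiency. Knight and Yu \cite{KY} developed the estimator for a fixed block length, and Carrasco et al.\ \cite{CCFG} obtained full efficiency for Markov data. The output of a system with zeros is not Markov of finite order, and these results do not say how much is lost with a given $r$.

We answer this question for noise with a regular density (Conditions 2 and 3 below). Let $J_r$ be the information per observation of the block method, optimized over frequencies and weights, so that $J_r^{-1}$ is its best asymptotic covariance. Let $\kappa>1$ be the product of the variance and the location Fisher information of the noise.

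Suppose first that no zero lies on the unit circle, and let $J$ be the information of the ML method. Let $\gamma$ be the largest of the numbers $\min(|\zeta|,|\zeta|^{-1})$ over the zeros $\zeta$, and let $m$ be the largest multiplicity of a zero attaining it. Theorem \ref{th:off} gives
\[
\|J_r^{-1}-J^{-1}\|\asymp r^{4m-2}\gamma^{2r},
\]
provided the zeros attaining $\gamma$ lie on one side of the circle. In the remaining case our upper and lower bounds differ by a power of $r$. Neither the poles nor the noise affect the rate, and an unstable zero gives the same rate as its mirror image.

Suppose next that there are zeros on the circle, and that the noise is centered if $1$ is among them. Then $J_r$ grows like $r^{2m-1}$, where $m$ is now the largest multiplicity on the circle, and Theorem \ref{th:on} gives the constant. In particular, with all other parameters unknown, the best asymptotic variance for a simple real zero on the circle is
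\[
\frac{2+o(1)}{(\kappa-1)\,r}.
\]
The same theorem describes the transition between the two regimes. For a single simple zero $\pm e^{-\tau/r}$ near the circle, $\tau>0$, the fraction of the ML information that the block method retains tends to
\[
\Big(1-\frac1\kappa\Big)\tanh\tau+\frac1\kappa\,\frac{\sinh^2\tau-\tau^2}{\sinh\tau\cosh\tau+\tau}.
\]
Throughout, the sample size tends to infinity first and $r$ afterwards.

The closest quantitative work known to us concerns estimators built from finitely many sample covariances. These approach Gaussian efficiency at a speed governed by the zeros, see Walker \cite{W} and Stoica, S\"oderstr\"om and Friedlander \cite{SSF}. The difficulty here is that the bounds must hold for all nonlinear functions of a block. For zeros on the circle, likelihood-type estimators converge faster than at the usual rate and have non-normal limits \cite{DD,DS,BDHR}. Gospodinov and Ng \cite{GN} observed that higher cumulants allow asymptotically normal estimation of a moving average even at a unit root. Theorem \ref{th:on} finds the best accuracy available to moment estimators of that kind as the block grows.

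\section{Discrete time L\'evy systems}

We take the sampling interval as the unit of time. The law of $\Delta Z_n$ depends on a parameter vector $\eta$ ranging over an open set. Write $\Delta Z_n=\beta(\eta)+e_n$ with $\E e_n=0$, and let $\varphi(u,\eta)=\E e^{iue_n}$. The observed process is
\[
\Delta y_n=\sum_{k\ge0}h_k\Delta Z_{n-k},\qquad A(z)=\sum_{k\ge0}h_kz^k=\frac{c(z)}{a(z)},
\]
where $a(z)=\sum_{j=0}^pa_jz^j$ and $c(z)=\sum_{j=0}^qc_jz^j$ are real polynomials with $a_0=c_0=1$. If $c(z)=\prod_j(1-\zeta_jz)$, the numbers $\zeta_j$ are the \emph{zeros} of the system. The unknown parameter is $\rho=(\theta,\eta)$, with $\theta=(a_1,\dots,a_p,c_1,\dots,c_q)$. Unless an argument is shown, all quantities are taken at the true parameter.

\medskip\noindent\textbf{Condition 1} The polynomials $a$ and $c$ are coprime, $q\ge1$ and $c_q\ne0$. For some $0<\alpha<1$ we have $a(z)\neq0$ on $|z|\le1/\alpha$. If $c(1)=0$, then $\beta\equiv0$.

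\medskip\noindent\textbf{Condition 2} The functions $\beta(\eta)$ and $\varphi(u,\eta)$ are $C^\infty$, so all moments of the noise are finite. The variable $e_0$ has a positive density $f$, and $\varphi_\eta(u,\eta)=\E[t_0(e_0)e^{iue_0}]$, where $t_0=\partial_\eta\log f$. The functions $s=-f'/f$ and $t_0$ are $C^3$, and they and their first three derivatives grow at most polynomially. Finally, $\E\chi(e_0)^2<\infty$, where
\[
\chi(x)=\frac1{f(x)}\int_x^\infty x'f(x')\,dx' .
\]

\noindent\textbf{Condition 3} The process $Z$ has jumps. There is no nonzero direction in the space of $\eta$ along which all cumulants of $\Delta Z_0$ have zero derivative.

\medskip
Conditions 2 and 3 are verified for CGMY noise in the Appendix. If $g$ and $g'$ are continuous and of polynomial growth, integration by parts gives
\begin{equation}\label{eq:ibp}
\E[s(e_0)g(e_0)]=\E g'(e_0),\qquad \E[e_0g(e_0)]=\E[\chi(e_0)g'(e_0)].
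\end{equation}
Put
\[
\sigma^2=\E e_0^2,\qquad \mu=\E s(e_0)^2,\qquad \kappa=\sigma^2\mu,\qquad w(x)=x-s(x)/\mu .
\]
By (\ref{eq:ibp}), and suppressing the argument $e_0$,
\begin{equation}\label{eq:w}
\E s=\E w=\E [sw]=\E w'=0,\qquad \mu\,\E w^2=\kappa-1 .
\end{equation}
Thus $\kappa\ge1$, with equality only for Gaussian noise. For an inverse stable system with centered noise, $\kappa$ is the factor by which ML improves on the prediction error method.

\section{Block ECF method}

For $U\in\mathbb R^r$ the characteristic function of the block $\Delta Y=(\Delta y_1,\dots,\Delta y_r)$ is
\begin{equation}\label{eq:cf}
\varphi_r(U,\rho)=\exp\Big(iA(1)\beta\sum_jU_j\Big)\prod_{n\le r}\varphi\Big(\sum_jU_jh_{j-n},\eta\Big),
\end{equation}
where $h_k=0$ for $k<0$. Fix a finite set of frequencies $U$. Let $H_N(\rho)$ be the vector of the real and imaginary parts of $e^{iU^T\Delta Y}-\varphi_r(U,\rho)$, averaged over $N$ successive overlapping blocks. The block ECF estimator minimizes $H_N^TK^{-1}H_N$ over a small neighborhood of the true parameter, where $K$ is a weighting matrix.

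The asymptotic theory for fixed frequencies is standard \cite{Hansen}. The best choice of $K$ is the asymptotic covariance of $\sqrt NH_N$, after deleting components so that it is nonsingular. If the Jacobian $\mathsf G$ of $H_N$ has full column rank, the estimator is then asymptotically normal with covariance $N^{-1}(\mathsf G^TK^{-1}\mathsf G)^{-1}$. The infinite product causes no difficulty. Omitting the factors with $n<-n_0$ changes (\ref{eq:cf}) and its gradient by $O(\alpha^{n_0})$, so $O(\log N)$ factors suffice.

We now optimize over the frequencies. Let $T$ be the shift $e_n\mapsto e_{n+1}$, acting on functions of the noise. The long-run covariance is
\[
\langle X,X'\rangle=\sum_{n\in\mathbb Z}\operatorname{Cov}(T^nX,X'),\qquad \|X\|^2=\langle X,X\rangle .
\]
It defines a real Hilbert space $\cH$, described in the Appendix, in which constants vanish and $TX=X$. Let $\cT_r$ be the real span of all $\cos(U^T\Delta Y)$ and $\sin(U^T\Delta Y)$. Let $\cH_r$ be its closure in $\cH$, and $\Pi_r$ the orthogonal projection onto $\cH_r$. By Lemma \ref{l:A}, $\cH_r$ contains every $C^1$ function of $r$ consecutive observations whose gradient grows at most polynomially.

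Fix a direction $v$ in the space of $\rho$, and denote differentiation along $v$ by a dot. For $F\in\cT_r$ write $\dot\E F$ for the derivative of $\E_\rho F(\Delta Y)$. We shall see that this functional is bounded with respect to $\|F\|$. Hence there is a unique $S_r=S_r(v)\in\cH_r$, linear in $v$, such that
\[
\dot\E F=\langle F,S_r\rangle\qquad (F\in\cT_r).
\]
Define the symmetric matrix $J_r$ by $v^TJ_rv=\|S_r(v)\|^2$. It is nondecreasing in $r$.

For a finite set of frequencies, $v^T\mathsf G^TK^{-1}\mathsf Gv$ is the squared norm of the projection of $S_r$ onto the span of the corresponding sines and cosines. So $\mathsf G^TK^{-1}\mathsf G\le J_r$. These sines and cosines depend continuously on $U$ as elements of $\cH$, by Lemma \ref{l:A}(ii). Therefore $\mathsf G^TK^{-1}\mathsf G\to J_r$ along every increasing sequence of finite sets with dense union. Thus $J_r^{-1}$, when it exists, is the best asymptotic covariance of the block ECF method.

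\section{Analysis}

Let $\partial_j$ denote differentiation with respect to $\Delta y_j$, and $\nabla_n$ differentiation with respect to $e_n$. On functions of the observations we have
\begin{equation}\label{eq:chain}
\nabla_n=\sum_{k\ge0}h_k\partial_{n+k},\qquad \sum_ja_j\nabla_{n+j}=\sum_jc_j\partial_{n+j}.
\end{equation}
By (\ref{eq:ibp}), the adjoint of $\nabla_n$ is $\nabla_n^*W=s(e_n)W-\nabla_nW$. For $F\in\cT_r$ put
\[
\psi_j=\sum_n\partial_jT^nF,\qquad \phi=\sum_n\nabla_0T^nF=\sum_{j\ge0}h_j\psi_j .
\]
The variable $\psi_j=T^j\psi_0$ is a trigonometric polynomial in the $\Delta y_i$ with $|i-j|<r$. Integrating by parts term by term, we get
\begin{equation}\label{eq:phi}
\E[\phi W]=\langle F,\nabla_0^*W\rangle .
\end{equation}
We use this when $W=g(e_0)$ with $g$ as in (\ref{eq:ibp}), and when $W$ is a square integrable function of finitely many $e_n$ with $n\ne0$.

For a linear combination $g$ of $s$ and $w$ define
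\[
u_k(g)=\E[\psi_0\,g(e_{-k})],\qquad G_k(g)=\E[\phi\,g(e_{-k})]=\sum_{j\ge0}h_ju_{k+j}(g).
\]
By independence, $u_k=0$ for $k\le-r$. Replacing $e_{-k}$ in $\psi_0$ by an independent copy shows that $|u_k|\le C_F\alpha^{|k|}$. Since $h_j=O(\alpha^j)$, Fubini's theorem gives
\begin{equation}\label{eq:fub}
\sum_kx_kG_k(g)=\sum_k(h*x)_k\,u_k(g)\qquad\text{whenever }x_k=O(\alpha^{-|k|/2}).
\end{equation}
Moreover, by (\ref{eq:phi}) and Lemma \ref{l:A}(i),
\begin{equation}\label{eq:G}
G_k(g)=\langle F,s(e_0)g(e_{-k})\rangle-\mathbf 1_{k=0}\langle F,g'(e_0)\rangle,\qquad |G_k(g)|\le C\|F\|.
\end{equation}
Finally, put
\[
t=\dot\eta^Tt_0+\frac{(A(1)\beta)^{\displaystyle\cdot}}{A(1)}\,s,
\]
where the second term is omitted if $\beta\equiv0$.

\begin{lemma}\label{l:score}
Assume Conditions 1 and 2. Let $\sum_kd_kz^k$ be the Laurent series of $\dot A/A$ on a circle $|z|=R$ that carries none of its poles, with $\alpha^{1/2}\le R\le1$. Then
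\[
\dot\E F=\langle F,t(e_0)\rangle+\sum_kd_k\langle F,s(e_0)e_{-k}\rangle\qquad(F\in\cT_r).
\]
\end{lemma}

\begin{proof}
The product (\ref{eq:cf}) may be differentiated term by term, because the arguments of $\varphi$ and their derivatives decay exponentially and $\varphi_\eta(0,\eta)=0$. The dependence of $\varphi$ on $\eta$ contributes $\sum_n\E[F\,\dot\eta^Tt_0(e_n)]$. The rest is obtained by differentiating the observations with the $e_n$ held fixed. By stationarity,
\[
\dot\E F=\langle F,\dot\eta^Tt_0(e_0)\rangle+(A(1)\beta)^{\displaystyle\cdot}\,\E\psi_0+\sum_k\dot h_k\E[\psi_0e_{-k}].
\]
By (\ref{eq:phi}), $A(1)\E\psi_0=\E\phi=\langle F,s(e_0)\rangle$. For the last sum use $\dot h=h*d$, and then (\ref{eq:fub}) and (\ref{eq:G}) with $g(x)=x$.
\end{proof}

Because of the poles, a block depends on the whole past of the noise. The next lemma shows that it nevertheless carries almost no interaction between noise variables much more than $r$ steps apart. The bound involves only $\|F\|$, however fast $F$ oscillates.

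\begin{lemma}\label{l:tail}
Under Conditions 1 and 2, for $g\in\{s,w\}$, $F\in\cT_r$ and $|k|\ge r$ we have
\[
|G_k(g)|\le C\alpha^{|k|-r}\|F\|,
\]
where $C$ depends only on $a$, $q$, $\alpha$ and the law of the noise.
\end{lemma}

\begin{proof}
For $k\le-r-q$ we have $\sum_ja_jG_{k+j}=\sum_jc_ju_{k+j}=0$. This is a stable recursion in the direction of decreasing $k$, and its initial values are bounded by (\ref{eq:G}). This proves the claim for negative $k$.

For positive $k$ put $V_k=\nabla_{-k}\phi$. The variable $\phi$ is a function of the $\Delta y_i$ with $i>-r$. Hence (\ref{eq:chain}) gives $\sum_ja_jV_{k-j}=0$ for $k\ge r+q$. Consequently, for $k\ge r+q+p$,
\[
V_k=\sum_{j=r+q}^{r+q+p-1}b_{kj}V_j,
\]
with deterministic coefficients $|b_{kj}|\le C\alpha^{k-r}$. Put $\chi_s=1$ and $\chi_w=\chi-1/\mu$. We integrate by parts in $e_{-k}$, then in $e_{-j}$, and then apply (\ref{eq:phi}):
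\begin{align*}
G_k(g)=\E[\chi_g(e_{-k})V_k]&=\sum_jb_{kj}\E[\phi\,s(e_{-j})\chi_g(e_{-k})]\\
&=\sum_jb_{kj}\langle F,s(e_0)s(e_{-j})\chi_g(e_{-k})\rangle .
\end{align*}
The triple products have bounded norms by Lemma \ref{l:A}(i). The values $r\le k<r+q+p$ are covered by (\ref{eq:G}).
\end{proof}

Lemmas \ref{l:score} and \ref{l:tail} show that $\dot\E$ is bounded on $\cT_r$, as was claimed in the previous section.

\begin{lemma}\label{l:pos}
Under Conditions 1, 2 and 3 the matrix $J_r$ is nonsingular for all large $r$.
\end{lemma}

\begin{proof}
The kernels of the $J_r$ decrease, so it suffices to show that a vector $v$ lying in all of them is zero. Along such a $v$ all the functions $\varphi_r(U,\rho)$, and hence all joint cumulants of the output, have zero derivative. Let $k_j$ be the $j$th cumulant of $\Delta Z_0$. Taking Fourier series, we see that $k_jA(z_1)\cdots A(z_j)$ has zero derivative whenever $|z_i|=1$ and $z_1\cdots z_j=1$.

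We have $k_4>0$, since $k_4$ is the fourth moment of the L\'evy measure. So, with $d(z)=\dot A(z)/A(z)$, the sum $d(z_1)+\dots+d(z_4)$ is constant on this set, away from the poles. Rotating $z_1$ and $z_2$ in opposite directions shows that $zd'(z)$ is constant. As $d$ is rational and $d(0)=0$, we get $\dot A=0$. By Condition 1, $\dot\theta=0$. It follows that $\dot k_j=0$ for all $j\geq2$, and also for $j=1$, because either $A(1)\ne0$ or $\beta\equiv0$. By Condition 3, $\dot\eta=0$.
\end{proof}

\section{Efficiency of the block ECF method}

In this section no zero lies on the unit circle. Lemma \ref{l:score} with $R=1$ gives $S_r=\Pi_rS$, where
\begin{equation}\label{eq:S}
S=t(e_0)+s(e_0)\sum_kd_ke_{-k}.
\end{equation}
Up to a constant, $S$ is the derivative of $\log f(A^{-1}\Delta y_0-\beta,\eta)$, computed with the two-sided inverse. It is thus the score of the ML method; for unstable zeros see Lii and Rosenblatt \cite{LR}. The information matrix $J$ of that method is given by
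\begin{equation}\label{eq:J}
v^TJv=\|S\|^2=\sum_{k\ne0}(\kappa d_k^2+d_kd_{-k})+\operatorname{Var}\big(t(e_0)+d_0e_0s(e_0)\big).
\end{equation}
Therefore
\begin{equation}\label{eq:dist}
v^T(J-J_r)v=\dist^2(S,\cH_r).
\end{equation}

Put $\gamma=\max_j\min(|\zeta_j|,|\zeta_j|^{-1})$. Let $m_+$ and $m_-$ be the largest multiplicities of zeros of modulus $\gamma$ and $1/\gamma$ respectively, with value $0$ if there is no such zero. Put $m=\max(m_+,m_-)$ and $m'=\min(m_+,m_-)$. Generically $m=1$ and $m'=0$.

\begin{theorem}\label{th:off}
Assume Conditions 1, 2 and 3, and suppose that no zero lies on the unit circle. Then there is a constant $C$ such that for all large $r$, in the operator norm,
\[
C^{-1}r^{4m-2}\gamma^{2r}\le\|J-J_r\|\le Cr^{4m-2+2m'}\gamma^{2r}.
\]
The same bounds hold for $\|J_r^{-1}-J^{-1}\|$.
\end{theorem}

\begin{proof}
Let $\sum_k\pi_kz^k$ be the Laurent series of $1/A$ on the unit circle. Put $\bp_k=(\pi_k,\dot\pi_k)^T$ and $\bar y_n=\Delta y_n-A(1)\beta$. Since $\sum\pi_k\bar y_{-k}=e_0$ and $\sum\dot\pi_k\bar y_{-k}=-\sum d_ke_{-k}$, we can write
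\[
S=\Phi(\ell),\qquad \ell=\sum_k\bp_k\bar y_{-k},\qquad \Phi(x_1,x_2)=t(x_1)-s(x_1)x_2 .
\]
The generating function of $\dot\pi_k$ is $\dot a/c-a\dot c/c^2$. If $m_+\ge1$, partial fractions give
\begin{equation}\label{eq:pi}
|\pi_k|\le Ck^{m_+-1}\gamma^k,\qquad|\dot\pi_k|\le Ck^{2m_+-1}\gamma^k\qquad(k\ge1).
\end{equation}
If $m_+=0$, both are $O(\gamma_1^k)$ for some $\gamma_1<\gamma$. The same holds for $\pi_{-k}$ and $\dot\pi_{-k}$, with $m_-$ in place of $m_+$.

\emph{Upper bound.} Truncating $\ell$ to one window would divide the $r$ observations between the two tails of the inverse filter. We use all windows at once, in the manner of Smolyak's formula \cite{Sm}. For $k,l\ge0$ put
\[
\ell_{k,l}=\sum_{j=-l}^k\bp_j\bar y_{-j},\qquad \Phi_{k,l}=\Phi(\ell_{k,l}),\qquad
R_{k,l}=\Phi_{k,l}-\Phi_{k-1,l}-\Phi_{k,l-1}+\Phi_{k-1,l-1},
\]
where terms with an index $-1$ are zero. The variable $R_{k,l}$ depends on $k+l+1$ consecutive observations, so $R_{k,l}\in\cH_r$ if $k+l<r$. For $k,l\ge1$,
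\[
R_{k,l}=\bar y_{-k}\bar y_l\int_0^1\!\!\int_0^1\bp_k^T\,\Phi''\big(\ell_{k-1,l-1}+x\bp_k\bar y_{-k}+x'\bp_{-l}\bar y_l\big)\,\bp_{-l}\,dx\,dx' .
\]
The $(2,2)$ entry of the Hessian $\Phi''$ is zero. So Lemma \ref{l:A}(ii) gives, for the seminorm $|\cdot|_*\ge\|\cdot\|$ of the Appendix,
\[
|R_{k,l}|_*\le C\big(|\bp_k||\pi_{-l}|+|\pi_k||\bp_{-l}|\big).
\]
The corresponding first order formula gives $|R_{k,0}|_*\le C|\bp_k|$ and $|R_{0,l}|_*\le C|\bp_{-l}|$. The rectangular partial sums of $\sum R_{k,l}$ are the $\Phi_{k,l}$, which converge to $S$ in $L^2$. By Fatou's lemma and (\ref{eq:pi}),
\[
\dist(S,\cH_r)\le\sum_{k+l\ge r}|R_{k,l}|_*\le C\sum_{j\ge r}j^{2m-1+m'}\gamma^j\le Cr^{2m-1+m'}\gamma^r .
\]
Now apply (\ref{eq:dist}) to the vectors $v$ of a basis.

\emph{Lower bound.} We use the fact that a mixed derivative with respect to two observations at least $r$ steps apart annihilates every block function.

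The functions $1$, $x$ and $s'(x)$ are linearly independent. Otherwise $\log f$ would be a polynomial of degree at most three, and the noise would be Gaussian. We may therefore choose $g\in C_c^\infty(\mathbb R)$ with
\[
\E g(e_0)=\E[e_0g(e_0)]=0,\qquad\E[s'(e_0)g(e_0)]=1 .
\]
For integers $k,l$ with $|k-l|\ge r$ define
\[
W=\sum_{i,j}\pi_{i+k}\pi_{j+l}\,\nabla_i^*\nabla_j^*g(e_0).
\]
Each $\nabla_i^*\nabla_j^*g(e_0)$ is centered, depends on at most three noise variables, and has bounded second moment. Hence $\|W\|\le C$, with $C$ independent of $k$ and $l$.

Since $\pi*h$ is the unit sequence, $\sum_i\pi_{i+k}\nabla_i=\partial_{-k}$. Two integrations by parts give, for $X\in\cT_r$ and for $X=S$,
\[
\langle X,W\rangle=\sum_n\E[g(e_0)\,\partial_{-k}\partial_{-l}T^nX].
\]
The interchange of sums is justified because $\sum_n\E|\nabla_i\nabla_jT^nX|$ is bounded in $i$ and $j$. For $X\in\cT_r$ every term vanishes, so $W\perp\cH_r$. For $X=S$ the $n$th term is
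\[
\bp_{n+k}^T\,\E[g(e_0)\Phi''(T^n\ell)]\,\bp_{n+l}.
\]
If $n\ne0$, the entries of $\Phi''(T^n\ell)$ are affine functions of $e_0$, and this term is zero by the choice of $g$. The term $n=0$ yields
\begin{equation}\label{eq:low}
\dist(S,\cH_r)\ge C^{-1}\,|\dot\pi_k\pi_l+\pi_k\dot\pi_l-b\,\pi_k\pi_l|\qquad(|k-l|\ge r),
\end{equation}
where $b=\E[g(e_0)\Phi''_{11}(\ell)]$ does not depend on $k$ or $l$.

Fix $l$ with $\pi_l\ne0$, and let $v$ be the coordinate direction of $c_1$. Then $\sum\dot\pi_kz^k=-za/c^2$. Suppose that $m=m_+$. By coprimality,
\[
\dot\pi_k=k^{2m-1}\gamma^k\Big(\sum_\nu b_\nu e^{ik\omega_\nu}+o(1)\Big)\qquad(k\to+\infty).
\]
The sum has between $1$ and $q$ terms, the $e^{i\omega_\nu}$ are distinct, and $b_\nu\ne0$. A Vandermonde matrix is invertible, so among any $q$ consecutive values of $k$ there is one at which the modulus of the sum exceeds a fixed positive constant. Choose such a $k$ with $r+l\le k<r+l+q$. The other terms of (\ref{eq:low}) are $O(k^{m-1}\gamma^k)$, so $\dist(S,\cH_r)\ge C^{-1}r^{2m-1}\gamma^r$ for large $r$. If $m=m_-$, argue in the same way with $k\to-\infty$.

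The last assertion follows from Lemma \ref{l:pos} and the identity $J_r^{-1}-J^{-1}=J_r^{-1}(J-J_r)J^{-1}$.
\end{proof}

\noindent\textit{Remark 1}: Under the assumptions of the theorem no finite block length is fully efficient. If $m'=0$, the smallest $r$ with $\|J_r^{-1}-J^{-1}\|\le\epsilon$ is
\[
r=\frac{\log(1/\epsilon)+(4m-2)\log\log(1/\epsilon)}{2\log(1/\gamma)}+O(1)\qquad(\epsilon\to0).
\]

\section{Zeros on or near the unit circle}

We now allow the system to depend on $r$. Fix the noise, the polynomial $a$, and a real polynomial $c^\circ$ without roots on the unit circle. Let
\begin{equation}\label{eq:near}
c(z)=c^\circ(z)B(z),\qquad B(z)=\prod_\nu(1-\zeta_\nu z)^{m_\nu},\qquad\zeta_\nu=\exp(i\omega_\nu-\tau_\nu/r).
\end{equation}
The points $e^{i\omega_\nu}$ are fixed and distinct, the $\tau_\nu$ are fixed real numbers, and $m=\max m_\nu\ge1$. For each $\nu$ there is an index $\bar\nu$ with $e^{i\omega_{\bar\nu}}=e^{-i\omega_\nu}$, $\tau_{\bar\nu}=\tau_\nu$ and $m_{\bar\nu}=m_\nu$. If one of the points $e^{i\omega_\nu}$ equals $1$, we assume that $\beta\equiv0$. These assumptions are part of (\ref{eq:near}) below. Taking all $\tau_\nu=0$ gives a fixed system with zeros on the circle.

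Let $c^\infty$ be the limit of $c$ as $r\to\infty$. For a fixed direction $v$ put
\[
\lambda_\nu=\lim_{z\to e^{-i\omega_\nu}}(1-e^{i\omega_\nu}z)^m\,\frac{\dot c(z)}{c^\infty(z)} .
\]
We work in the complex space $L^2[-1,1]$, with the notation $\D=d/dx$ and $\tilde g(x)=\overline{g(-x)}$. Define
\begin{align*}
\delta^1_\nu(x)&=\lambda_\nu\frac{x^{m-1}}{(m-1)!}e^{-\tau_\nu x}\mathbf 1_{x\ge0},&\cN^1_\nu&=\ker(\D+\tau_\nu)^{m_\nu},\\
\delta^2_\nu&=\tfrac12(\delta^1_\nu+\tilde\delta^1_\nu),&\cN^2_\nu&=\ker(\D^2-\tau_\nu^2)^{m_\nu}.
\end{align*}

\begin{theorem}\label{th:on}
Suppose that the systems (\ref{eq:near}) satisfy Conditions 1 and 2 for large $r$. Then
\[
\lim_{r\to\infty}\frac{v^TJ_rv}{r^{2m-1}}=\sum_\nu\Big[(\kappa-1)\dist^2(\delta^1_\nu,\cN^1_\nu)+2\dist^2(\delta^2_\nu,\cN^2_\nu)\Big].
\]
If the noise is not Gaussian and some $\lambda_\nu\ne0$, the limit is positive.
\end{theorem}

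We need some notation and three lemmas. Split $s(e_0)e_{-k}=W^1_k+W^2_k$, where
\[
W^1_k=s(e_0)w(e_{-k}),\qquad W^2_k=s(e_0)s(e_{-k})/\mu .
\]
A similar orthogonal splitting is used for autoregressive unit roots, see \cite{Ja}. By (\ref{eq:w}), for $k,l\ne0$,
\begin{equation}\label{eq:orth}
\langle W^1_k,W^1_l\rangle=(\kappa-1)\mathbf 1_{k=l},\qquad\langle W^2_k,W^2_l\rangle=\mathbf 1_{k=l}+\mathbf 1_{k=-l},\qquad\langle W^1_k,W^2_l\rangle=0 .
\end{equation}
Functions of $e_0$ alone, such as $W_0^1$ and $W_0^2$, are orthogonal to all these elements.

Call $\bg=(g_\nu)$ a \emph{profile} if the $g_\nu$ are piecewise continuous functions on $[-1,1]$ and $g_{\bar\nu}=\overline{g_\nu}$. Both $\delta^1$ and $\delta^2$ are profiles. Put
\[
|\bg|^2=\sum_\nu\int_{-1}^1|g_\nu|^2,\qquad\bg[k]=\sum_\nu e^{ik\omega_\nu}g_\nu(k/r),\qquad Q^j(\bg)=r^{-1/2}\sum_{|k|\le r}\bg[k]\,W^j_k .
\]
The numbers $\bg[k]$ are real, and $\tilde\bg[k]=\bg[-k]$. Since $W^2_{-k}$ is a shift of $W^2_k$, we have $Q^2(\tilde\bg)=Q^2(\bg)$. The $e^{i\omega_\nu}$ are distinct, so $r^{-1}\sum_{|k|\le r}\bg[k]^2\to|\bg|^2$. Hence (\ref{eq:orth}) gives, for any profiles,
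\begin{equation}\label{eq:Q}
\|Q^1(\bg)\|^2\to(\kappa-1)|\bg|^2,\qquad\|Q^2(\bg)\|^2\to\tfrac12|\bg+\tilde\bg|^2,\qquad\langle Q^1(\bg^1),Q^2(\bg^2)\rangle\to0 .
\end{equation}
The three lemmas are stated under the assumptions of Theorem \ref{th:on}.

\begin{lemma}\label{l:rep}
In $\cH$ we have $r^{1/2-m}S_r=\Pi_r\big(Q^1(\delta^1)+Q^2(\delta^2)\big)+O(r^{-1/2})$.
\end{lemma}

\begin{proof}
Write
\[
\frac{\dot A(z)}{A(z)}=d^\circ(z)+\sum_\nu\sum_{j=1}^{m}\frac{\lambda_{\nu j}}{(1-\zeta_\nu z)^j}.
\]
The poles $1/\zeta_\nu$ stay separated. Therefore the $\lambda_{\nu j}$ are bounded, $\lambda_{\nu m}=\lambda_\nu+O(1/r)$, and $d^\circ$ is holomorphic and uniformly bounded in a fixed annulus around the unit circle. Apply Lemma \ref{l:score} with a fixed $R<1$ close to $1$. For large $r$ the fractions are then expanded in nonnegative powers of $z$. So, for some $\vartheta<1$,
\[
d_k=r^{m-1}\delta^1[k]+O(r^{m-2})+O(\vartheta^{|k|})\qquad(|k|\le r),
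\]
and $|d_k|\le C|k|^{m-1}e^{C|k|/r}$ for $|k|>r$.

By (\ref{eq:orth}), the error terms with $|k|\le r$ contribute $O(r^{m-1})\|F\|$ to $\dot\E F$. By Lemma \ref{l:tail}, so do the terms with $|k|>r$. Finally $\|t(e_0)\|$ is bounded, because either $\beta\equiv0$ or $A(1)$ stays away from zero. Thus
\[
\dot\E F=r^{m-1/2}\langle F,Q^1(\delta^1)+Q^2(\delta^1)\rangle+O(r^{m-1})\|F\|
\]
uniformly in $F\in\cT_r$. It remains to note that $Q^2(\delta^1)=Q^2(\delta^2)$.
\end{proof}

The next lemma identifies profiles that no block function can detect.

\begin{lemma}\label{l:blind}
Let $j\in\{1,2\}$. If $\bg$ is a profile with $g_\nu\in\cN^j_\nu$ for all $\nu$, then $\Pi_rQ^j(\bg)\to0$.
\end{lemma}

\begin{proof}
The $g_\nu$ are exponential polynomials. So $\bg[k]$ is defined for all $k\in\mathbb Z$, and $|\bg[k]|\le Ce^{C|k|/r}$. Let $F\in\cT_r$, with $r$ large.

If $j=1$, then $\bg[k]$ is a linear combination of the sequences $k^l\zeta_\nu^k$ with $l<m_\nu$. Convolution with $h$ annihilates these, because $A(1/z)$ has a zero of order $m_\nu$ at $\zeta_\nu$. By (\ref{eq:fub}),
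\[
\sum_{k\in\mathbb Z}\bg[k]\,G_k(w)=0 .
\]

If $j=2$, we use
\[
G_k(s)=\E[\nabla_{-k}\phi]=\sum_{n,n'\ge0}h_nh_{n'}b_{k+n-n'},\qquad b_k=\E[\partial_{-k}\psi_0].
\]
Only finitely many $b_k$ are nonzero, so
\[
\sum_kG_k(s)z^k=A(z)A(1/z)\sum_kb_kz^k\qquad(\alpha<|z|<1/\alpha).
\]
This function vanishes to order at least $m_\nu$ at each of the points $\exp(i\omega_\nu\pm\tau_\nu/r)$, and to order at least $2m_\nu$ if $\tau_\nu=0$. By the definition of $\cN^2_\nu$, this gives
\[
\sum_{k\in\mathbb Z}\bg[k]\,G_k(s)=0 .
\]

In both identities the terms with $|k|>r$ sum to $O(\|F\|)$, by Lemma \ref{l:tail}. Hence (\ref{eq:G}) gives $\langle F,Q^j(\bg)\rangle=O(r^{-1/2})\|F\|$, uniformly in $F$.
\end{proof}

Conversely, block functions reproduce every profile orthogonal to these.

\begin{lemma}\label{l:visible}
Let $j\in\{1,2\}$. If $\bg$ is a profile with $g_\nu\perp\cN^j_\nu$ for all $\nu$, then $\dist(Q^j(\bg),\cH_r)\to0$.
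\end{lemma}

\begin{proof}
We write $O_M(\epsilon_r)$ for a random variable all of whose $L^n$ norms, $n<\infty$, are $O(\epsilon_r)$. Fix $\nu$ and complex functions $\xi_1,\xi_2\in C_c^\infty(0,1)$. Choose $\epsilon>0$ so that both are supported in $(\epsilon,1-\epsilon)$, and let $I$ be the set of integers in $[\epsilon r,(1-\epsilon)r]$.

\emph{Step 1: reconstruction of the noise.} The solutions on $I$ of the homogeneous difference equation defined by $B$ are spanned by the bounded sequences
\[
e^{in\omega_{\nu'}}(n/r)^le^{-\tau_{\nu'}n/r},\qquad 0\le l<m_{\nu'},
\]
where $\nu'$ runs over all indices. Denote these by $b_1(n),b_2(n),\dots$. Their Gram matrix divided by $r$ has a positive definite limit. Let $P$ be the orthogonal projection onto their span. It is a real matrix with entries $O(1/r)$, and for $e=(e_n)_{n\in I}$ we have
\begin{equation}\label{eq:P}
(Pe)_n=\sum_ib_i(n)Y_i,\qquad Y_i=O_M(r^{-1/2}).
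\end{equation}
Put $\hat e=e-Pe$. This vector is a linear function of the values $(Be)_n$ with $n,\,n-\deg B\in I$. Indeed, if $e'$ solves $Be'=Be$ on $I$ with zero initial values, then $\hat e=e'-Pe'$. The coefficients of this linear function grow at most polynomially in $r$.

In turn, $Be$ is obtained from $\Delta y-A(1)\beta$ by the fixed two-sided filter $a/c^\circ$, whose coefficients decay exponentially. Delete from this filter the observations outside $\{1,\dots,r\}$. This changes each $\hat e_n$ by a linear form of exponentially small size, and turns it into an affine function of $\Delta Y$. By Lemma \ref{l:A}(iii) and (iv),
\begin{equation}\label{eq:trunc}
\dist\big(s(\hat e_n)g(\hat e_{n'}),\cH_r\big)\le Ce^{-r/C}\qquad(n,n'\in I,\ g\in\{s,w\}).
\end{equation}

\emph{Step 2: linear statistics.} Put $\Lambda=(\D-\tau_\nu)^{m_\nu}$ and
\[
L(g,\xi)=r^{-1/2}\sum_{n\in I}e^{in\omega_\nu}\xi(n/r)g(e_n).
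\]
Let $\hat L(g,\xi)$ be the same sum with $\hat e_n$ in place of $e_n$. Clearly $L(g,\xi)=O_M(1)$ for $g\in\{s,w\}$. We claim that
\begin{equation}\label{eq:L}
\hat L(g,\xi)=L(g,\xi)+O_M(r^{-1/2})\quad\text{for }(g,\xi)=(s,\Lambda\xi_1),\ (s,\Lambda\xi_2),\ (w,\xi_2).
\end{equation}
By Taylor's formula, uniformly in $n$,
\[
g(\hat e_n)=g(e_n)-(\E g')(Pe)_n-\big(g'(e_n)-\E g'\big)(Pe)_n+O_M(1/r).
\]
The last term contributes $O_M(r^{-1/2})$ to $\hat L$. So does the third, by (\ref{eq:P}) and the moment inequality for sums of independent centered variables. The second term vanishes for $g=w$, by (\ref{eq:w}). For $g=s$ and $\xi=\Lambda\xi_1$ or $\Lambda\xi_2$ it suffices to show that
\[
\sum_ne^{in\omega_\nu}\xi(n/r)b_i(n)=O(1).
\]
If $b_i$ belongs to an index $\nu'\ne\bar\nu$, this follows by summation by parts. If $\nu'=\bar\nu$, the sum equals $r\int\xi(x)x^le^{-\tau_\nu x}dx+O(1)$, and the integral vanishes on integrating by parts. This proves (\ref{eq:L}).

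\emph{Step 3: quadratic statistics.} Define
\[
X^1=\frac2{\sqrt r}\operatorname{Re}\Big[L(s,\Lambda\xi_1)\overline{L(w,\xi_2)}\Big],\qquad
X^2=\frac2{\mu\sqrt r}\operatorname{Re}\Big[L(s,\Lambda\xi_1)\overline{L(s,\Lambda\xi_2)}\Big],
\]
and define $\hat X^j$ in the same way from $\hat L$. By (\ref{eq:L}), $\hat X^j-X^j=O_M(1/r)$. This difference depends on at most $r$ noise variables, so $\|\hat X^j-X^j\|=O(r^{-1/2})$ by Lemma \ref{l:A}(i). With (\ref{eq:trunc}) we conclude that $\dist(X^j,\cH_r)\to0$.

Expand the products and collect the terms with the same lag, which are equal in $\cH$. The resulting Riemann sums give
\[
X^j=r^{-1/2}\sum_{|k|\le r}\Big(2\operatorname{Re}\big[e^{ik\omega_\nu}\Gamma^j(k/r)\big]+O(1/r)\Big)W^j_k,
\]
where
\[
\Gamma^1=(\D-\tau_\nu)^{m_\nu}(\xi_1*\tilde\xi_2),\qquad\Gamma^2=(\tau_\nu^2-\D^2)^{m_\nu}(\xi_1*\tilde\xi_2).
\]
By (\ref{eq:orth}) the terms $O(1/r)$ are negligible. So the lemma holds for the profile obtained by adding $\Gamma^j$ in position $\nu$ and $\overline{\Gamma^j}$ in position $\bar\nu$.

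\emph{Step 4: density.} A distribution on $(-1,1)$ that annihilates every $\xi_1*\tilde\xi_2$ is zero. To see this, let $\xi_2$ approach the unit mass at $x_0\in(0,1)$. The distribution then vanishes on $(-x_0,1-x_0)$, and these intervals cover $(-1,1)$. Hence a function in $L^2[-1,1]$ orthogonal to every $\Gamma^j$ is a weak solution of the differential equation defining $\cN^j_\nu$, and so belongs to $\cN^j_\nu$. The $\Gamma^j$ therefore span a dense subspace of the orthogonal complement of $\cN_\nu^j$.

Thus $\bg$ is a limit, in the norm $|\cdot|$, of finite sums of the profiles of Step 3. The lemma now follows from (\ref{eq:Q}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:on}]
Let $g^j_\nu$ be the component of $\delta^j_\nu$ orthogonal to $\cN^j_\nu$. These functions form profiles $\bg^1$ and $\bg^2$. We have $\tilde\bg^2=\bg^2$, since $\delta_\nu^2$ and $\cN^2_\nu$ are invariant under $g\mapsto\tilde g$. Lemmas \ref{l:rep}, \ref{l:blind} and \ref{l:visible} give
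\begin{equation}\label{eq:Sr}
r^{1/2-m}S_r=Q^1(\bg^1)+Q^2(\bg^2)+o(1).
\end{equation}
By (\ref{eq:Q}), the squared norm of the right hand side tends to $(\kappa-1)|\bg^1|^2+2|\bg^2|^2$. If $\lambda_\nu\ne0$, then $\delta^1_\nu$ is not analytic, so it does not lie in $\cN^1_\nu$. This proves the last assertion.
\end{proof}

For simple zeros the limit is elementary. In that case $\lambda_\nu$ is the limit of $-\dot\zeta_\nu/\zeta_\nu$, so its real and imaginary parts describe the radial and the angular motion of the zero. Put
\[
\Psi(\tau)=\frac{\tanh\tau}{2\tau},\qquad\Psi_\pm(\tau)=\frac{\sinh^2\tau-\tau^2}{2\tau(\sinh\tau\cosh\tau\pm\tau)},
\]
with the limiting values $\Psi(0)=1/2$, $\Psi_+(0)=0$ and $\Psi_-(0)=1/4$.

\begin{corollary}\label{c:simple}
If $m=1$ in Theorem \ref{th:on}, then
\[
\frac{v^TJ_rv}r\to\sum_\nu\Big[(\kappa-1)\Psi(\tau_\nu)|\lambda_\nu|^2+\Psi_+(\tau_\nu)(\operatorname{Re}\lambda_\nu)^2+\Psi_-(\tau_\nu)(\operatorname{Im}\lambda_\nu)^2\Big].
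\]
If $B$ has the single zero $\zeta=\pm e^{-\tau/r}$, with $\tau\ne0$ and $\lambda\ne0$, then
\begin{equation}\label{eq:curve}
\frac{v^TJ_rv}{v^TJv}\to\Big(1-\frac1\kappa\Big)\tanh|\tau|+\frac1\kappa\,\frac{\sinh^2\tau-\tau^2}{\sinh|\tau|\cosh\tau+|\tau|}.
\end{equation}
\end{corollary}

\begin{proof}
We drop the index $\nu$. Projecting onto $e^{-\tau x}$ gives
\[
\dist^2(\delta^1,\cN^1)=|\lambda|^2\,\frac{\int_0^1e^{-2\tau x}dx\,\int_{-1}^0e^{-2\tau x}dx}{\int_{-1}^1e^{-2\tau x}dx}=|\lambda|^2\Psi(\tau).
\]
Next, $\delta^2(x)=\frac12(\operatorname{Re}\lambda+i\operatorname{Im}\lambda\,\operatorname{sgn}x)e^{-\tau|x|}$. Let $\tau\neq0$ and separate even and odd parts. The coefficients of $(\operatorname{Re}\lambda)^2$ and $(\operatorname{Im}\lambda)^2$ in $2\dist^2(\delta^2,\cN^2)$ are then the squared distances in $L^2[0,1]$ from $e^{-\tau x}$ to the lines spanned by $\cosh\tau x$ and by $\sinh\tau x$. These two functions have squared norms $(\sinh\tau\cosh\tau\pm\tau)/(2\tau)$ and Gram determinant $(\sinh^2\tau-\tau^2)/(4\tau^2)$. The required squared distances are the quotients, namely $\Psi_\pm(\tau)$. For $\tau=0$ the lines are spanned by $1$ and $x$, and the squared distances are $0$ and $1/4$.

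For (\ref{eq:curve}) use (\ref{eq:J}). Up to a term $O(\vartheta^{|k|})$, the Laurent coefficient $d_k$ on the unit circle is $(\lambda+o(1))\zeta^k\mathbf 1_{k\ge0}$ if $\tau>0$, and $-(\lambda+o(1))\zeta^k\mathbf 1_{k<0}$ if $\tau<0$. Hence $v^TJv\sim\kappa\lambda^2r/(2|\tau|)$.
\end{proof}

Finally we pass from information to covariance, with all parameters estimated jointly.

\begin{corollary}\label{c:circle}
Let a fixed system satisfy Conditions 1, 2 and 3, and suppose that it has zeros on the unit circle, all of them simple. Let $\zeta$ be one of these. As $r\to\infty$, the asymptotic variance given by $J_r^{-1}$ is equivalent to
\[
\frac2{(\kappa-1)r}\quad\text{for }\zeta,\text{ if $\zeta$ is real},
\]
and, if $\zeta$ is not real, to
\[
\frac1{(\kappa-1)r}\quad\text{for }|\zeta|,\qquad\frac1{(\kappa-\frac12)r}\quad\text{for }\arg\zeta .
\]
\end{corollary}

\begin{proof}
We use two groups of local coordinates. The first consists of the real zeros on the circle, and of the modulus and argument of one zero from each conjugate pair on the circle. The second consists of $\eta$ and the coefficients of $a$ and $c^\circ$. Partition $J_r$ accordingly. By Corollary \ref{c:simple}, $J_r^{11}/r$ tends to a diagonal matrix with entries $(\kappa-1)/2$, $\kappa-1$ and $\kappa-\frac12$ respectively. By Lemma \ref{l:pos} and monotonicity, $(J_r^{22})^{-1}$ is bounded for large $r$.

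Let $v$ and $v'$ be directions in the first and the second group. Along $v'$ the function $\dot A/A$ has no pole on the unit circle. So $S_r(v')=\Pi_rS$, with a fixed $S$ of the form (\ref{eq:S}) and summable $d_k$. By (\ref{eq:orth}), $\langle Q^j(\bg),S\rangle=O(r^{-1/2})$ for every profile. Therefore (\ref{eq:Sr}) gives
\[
v^TJ_rv'=\langle S_r(v),S\rangle=o(\sqrt r).
\]
The Schur complement $J_r^{11}-J_r^{12}(J_r^{22})^{-1}J_r^{21}$ thus equals $J_r^{11}+o(r)$. Its inverse is the required block of $J_r^{-1}$.
\end{proof}

\section{Discussion}

The results give a rule for choosing the block length: it should be measured in units of $1/\log(1/\gamma)$. For a real zero close to the circle, the second fraction in (\ref{eq:curve}) is the efficiency under Gaussian noise. At $|\tau|=1,2,3,4$ it is about $0.14$, $0.59$, $0.88$ and $0.97$. The additional information due to non-Gaussianity is collected much sooner, since $\tanh1\approx0.76$ and $\tanh2\approx0.96$. In this limit four units give an efficiency of at least $0.97$ for every admissible noise.

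A log-price of bounded variance corresponds to a zero at $1$. If the noise is centered and the zeros on the circle are simple, Corollary \ref{c:circle} shows that the block ECF estimator of this zero is asymptotically normal, with a variance that decreases like $1/r$. The leading term of the information is proportional to $\kappa-1$, so it is entirely due to the jumps of the driving process.

Some questions remain open. When $m'>0$, Theorem \ref{th:off} determines the exponential rate but not the power of $r$. Condition 2 excludes noise with an insufficiently smooth density, such as Variance Gamma noise over short sampling intervals. Our analysis is local, and does not address uniqueness of the minimizer of the cost function. Finally, we have not treated block lengths that grow with $N$ at a prescribed rate.

\section{Appendix}

For a square integrable function $X$ of the noise, let $X^{(n)}$ be obtained by replacing $e_n$ with an independent copy. Write $\|\cdot\|_2$ for the $L^2$ norm and, following Wu \cite{Wu}, put
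\[
|X|_*=\sum_n\|X-X^{(n)}\|_2 .
\]
Let $\mathcal F_n=\sigma(e_j:j\le n)$ and $P_nX=\E[X|\mathcal F_n]-\E[X|\mathcal F_{n-1}]$. Then $X-\E X=\sum_nP_nX$ is an orthogonal decomposition, and $\|P_nX\|_2\le\|X-X^{(n)}\|_2$. If $|X|_*$ and $|X'|_*$ are finite, the series defining the long-run covariance converges absolutely, and
\[
\langle X,X'\rangle=\E\Big[\sum_nT^{-n}P_nX\cdot\sum_nT^{-n}P_nX'\Big],\qquad\|X\|\le\sum_n\|P_nX\|_2\le|X|_* .
\]
The space $\cH$ is the completion of $\{X:|X|_*<\infty\}$ modulo elements with $\|X\|=0$. For $F\in\cT_r$, the central limit theorem for $N^{-1/2}\sum_{n=1}^N(T^nF-\E F)$ holds with variance $\|F\|^2$, see \cite{Hannan,Wu}.

The \emph{size} of a linear form $b+\sum_nb_ne_n$ is $|b|+\sum_n|b_n|$.

\begin{lemma}\label{l:A}
Suppose that the noise has all moments. Let $\ell$ and $\ell'$ be $j$-dimensional vectors of linear forms, of sizes at most $K$ and at most $\epsilon\le1$ respectively.
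\begin{enumerate}
\item[(i)] If $X$ depends on at most $n$ noise variables, then $\|X\|\le\sqrt n\,\|X\|_2$.
\item[(ii)] If $\Phi\in C^1$ and $|\Phi'(x)|\le b(1+|x|)^K$, then $|\Phi(\ell)|_*\le Cb$, where $C$ depends only on $j$, $K$ and the noise.
\item[(iii)] If $\Phi\in C^2$ has derivatives of polynomial growth, then $|\Phi(\ell+\ell')-\Phi(\ell)|_*\le C\epsilon$, where $C$ also depends on $\Phi$.
\item[(iv)] If $\Phi\in C^1(\mathbb R^r)$ has a gradient of polynomial growth, then $\Phi(\Delta Y)\in\cH_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) at most $n$ of the $P_iX$ are nonzero, and we apply the Cauchy--Schwarz inequality. In (ii) the mean value theorem and H\"older's inequality give $\|\Phi(\ell)-\Phi(\ell)^{(n)}\|_2\le Cb|b_n|$, where $b_n$ is the coefficient vector of $e_n$ in $\ell$. For (iii) write the difference as $\epsilon\int_0^1\Phi'(\ell+x\ell')(\ell'/\epsilon)\,dx$ and apply (ii).

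For (iv) choose $K$ with $|\Phi|+|\Phi'|\le K(1+|x|)^K$. Multiply $\Phi$ by a smooth cutoff that equals $1$ for $|x|\le R$ and $0$ for $|x|\ge2R$. Extend the product with period $5R$ in each variable, and approximate it in $C^1$ within $1/R$ by a Fej\'er mean $F_R$. Then $|\Phi'-F_R'|\le CR^{-1}(1+|x|)^{K+1}$ everywhere. Apply (ii) and let $R\to\infty$.
\end{proof}

\begin{lemma}
Conditions 2 and 3 hold for the CGMY process, centered or not, with $\eta=(C,G,M,Y)$, where $C,G,M>0$, $0<Y<2$ and $Y\ne1$.
\end{lemma}

\begin{proof}
The L\'evy density is $Ce^{-G|x|}|x|^{-1-Y}$ for $x<0$ and $Ce^{-Mx}x^{-1-Y}$ for $x>0$. Centering translates the density and adds multiples of $s$ to the scores. So we may work with the density $f$ whose moment generating function is
\[
\Theta(z)=\exp\Big(C\Gamma(-Y)\big[(M-z)^Y-M^Y+(G+z)^Y-G^Y\big]\Big).
\]
As $|z|\to\infty$ with $\pi/4\le|\arg z|\le\pi/2$,
\[
\log|\Theta(M+z)|\sim2C\Gamma(-Y)\cos(\pi Y/2)\cos\big(Y(\pi/2-|\arg z|)\big)|z|^Y,
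\]
and the coefficient is negative. The same decay holds in the strip $-G\le\operatorname{Re}z\le M$. Hence $f$ is smooth in $(x,\eta)$. It is positive, being the convolution square of a continuous density with full support; for the support see \cite[Section 24]{Sato}.

For $x>0$, moving the contour in the inversion formula gives
\[
e^{Mx}f(x)=\frac1{2\pi i}\int_{\mathcal C}e^{-zx}\,\Theta(M+z)\,dz,
\]
where $\mathcal C$ consists of the rays $\arg z=\pm\pi/4$, oriented upwards. The right hand side is holomorphic in $|\arg x|<\pi/4$. As $z\to0$,
\[
\Theta(M+z)=\Theta(M)\big(1+bz+C\Gamma(-Y)(-z)^Y\big)+o(|z|^Y)
\]
for a constant $b$. The terms $1$ and $z$ integrate to zero. Hankel's formula then gives
\[
e^{Mx}f(x)\sim C\,\Theta(M)\,x^{-1-Y}\qquad(|x|\to\infty),
\]
uniformly in $|\arg x|\le\pi/5$. By Cauchy's estimates, $s(x)\to M$ as $x\to+\infty$, and the derivatives of $s$ stay bounded. In particular $\chi(x)=O(x)$.

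The same contour represents $e^{Mx}\partial_\eta f$, with $\partial_\eta\Theta$ in place of $\Theta$. The integrand is at worst of order $1+|z|^{Y-1}$ at the origin, so this function is bounded for large $|x|$ in the sector. Hence $\partial_\eta\log f$ and its derivatives grow at most polynomially. The left tail is treated in the same way. The formula for $\varphi_\eta$ follows by Fourier inversion, and Condition 2 is proved.

Suppose that all cumulants have zero derivative along $\dot\eta$. Then $x^2$ times the derivative of the L\'evy density has all moments equal to zero. This function is integrable and has exponential tails, so it vanishes. The logarithmic derivatives of the L\'evy density are nonzero multiples of $1$, $x\mathbf 1_{x<0}$, $x\mathbf 1_{x>0}$ and $\log|x|$, which are linearly independent. Hence $\dot\eta=0$, which proves Condition 3.
\end{proof}

\end{document}
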